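# Truncated linear statistics in the Laguerre ensemble: a short proof of the three phases for partial sums of proper time delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse proper time delays of a chaotic quantum dot with $N$ channels follow a Laguerre ensemble. Grabsch, Majumdar and Texier found by the Coulomb gas method that the density of a sum of $p$ randomly chosen delays has three large deviation regimes. We give a short proof of their result, including the limiting behaviours of the three large deviation functions. It holds for fixed $\beta\ge1$, for $p/N\to\kappa\in(0,1)$, and at each fixed value of the sum other than the two transition points. The logarithm of the density is obtained up to $o(N^2)$ in the first regime, as a constrained minimum of the energy, and up to $o(N)$ in the other two. The only results taken from random matrix theory are Selberg's integral and the large deviation principle for the empirical measure.

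## 1 Introduction

Many observables of quantum transport are linear statistics $\sum_i f(\lambda_i)$ of the eigenvalues of a random matrix [3]. One example is the Wigner time delay of a chaotic cavity, where $f(\lambda)=1/\lambda$ and the $\lambda_i$ follow a Laguerre ensemble [4]. Its large deviations were analysed by Texier and Majumdar [17].

A linear statistic is *truncated* when only $p<N$ eigenvalues contribute. Sums over the $p$ largest eigenvalues were studied in [9,10]. Grabsch, Majumdar and Texier [11] treated sums of $p$ time delays chosen regardless of their rank, and discovered three phases. Their derivation is heuristic. It uses the two-cut solution of a pair of singular integral equations, saddle point estimates of two contour integrals, and a separate calculation of the $1/N$ correction to the energy of the gas. Neighbouring questions include the eigenvalue density outside the limiting support [8] and the lower tail of the full inverse trace [18]. We know of no earlier rigorous proof of the result of [11].

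The purpose of this paper is to prove that result without any of those three calculations. We put $h=\beta N/2$ and $\lambda_i=Nx_i$. The ordered eigenvalues $0<x_1<\dots<x_N$ have a density proportional to

$$
\prod_{i<j}(x_j-x_i)^\beta\prod_i x_i^{h}e^{-hx_i}. \tag{1.1}
$$

The occupation numbers $n_i\in\{0,1\}$ are the indicator of a uniformly chosen $p$-subset of $\{1,\dots,N\}$, independent of the spectrum. We study the continuous density $P_N(s)$ of

$$
S=\frac1N\sum_{i=1}^N\frac{n_i}{x_i}. \tag{1.2}
$$

### 1.1 Main results

The limiting spectrum is the Marčenko–Pastur law

$$
\rho_0(x)=\frac{\sqrt{(x-x_-)(x_+-x)}}{2\pi x},\qquad x_\pm=3\pm2\sqrt2,
$$

for which $\int\rho_0/x=1$ and $\int\rho_0/x^2=2$. Write $q_\mu$ for the quantile function of a probability measure $\mu$, and set

$$
c_0=q_{\rho_0}(1-\kappa),\quad c_1=q_{\rho_0}(\kappa),\quad
s_0=\int_{c_0}^{x_+}\frac{\rho_0}{x},\quad s_1=\int_{x_-}^{c_1}\frac{\rho_0}{x}.
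$$

Let $C_\kappa=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)$. The three phases of [11] are described by the following functions.

* **Phase I** is governed by the energy. Let $V(x)=x-\ln x$, $D[\mu]=-\iint\ln|x-y|\,d\mu\,d\mu$ and $\mathcal E[\mu]=D[\mu]+\int V d\mu$, with $\mathcal E=\infty$ if $\int Vd\mu=\infty$. Then
$$
\Phi_-(s)=\min\{\mathcal E[\mu]:L[\mu]=s\}-\mathcal E[\rho_0],\qquad L[\mu]=\int_{1-\kappa}^1\frac{d\eta}{q_\mu(\eta)}. \tag{1.3}
$$

* **Phase II** is governed by the entropy of the occupations. For $u\in(s_0,s_1)$ there is a unique Fermi–Dirac profile $\nu(x)=1/(1+e^{-\alpha-t/x})$ with $\int\nu\rho_0=\kappa$ and $\int\nu\rho_0/x=u$. Then
$$
\Phi_0(u)=C_\kappa+\int\big[\nu\ln\nu+(1-\nu)\ln(1-\nu)\big]\rho_0, \tag{1.4}
$$
and $\Phi_0(s_0)=\Phi_0(s_1)=C_\kappa$.

* **Phase III** shares $s$ between one isolated eigenvalue and the bulk. The share $\tilde s(s)$ of the bulk minimises $u\mapsto\frac\beta2\ln(s-u)+\Phi_0(u)$ on $[s_0,s_1]$, and
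$$
\Phi_+(s)=\ln(s-\tilde s)-1-2\ln2. \tag{1.5}
$$

**Theorem.** *Fix a real $\beta\ge1$ and let $N\to\infty$ with $p/N\to\kappa\in(0,1)$. For fixed $s$,*

$$
\boxed{P_N(s)=\begin{cases}
\exp\big\{-\frac{\beta N^2}{2}\Phi_-(s)+o(N^2)\big\}&\text{for }0<s<s_0,\\[1mm]
\exp\{-N\Phi_0(s)+o(N)\}&\text{for }s_0<s<s_1,\\[1mm]
N^{-\beta N/2}\exp\big\{-N\big[\frac\beta2\Phi_+(s)+\Phi_0(\tilde s)\big]+o(N)\big\}&\text{for }s>s_1.
\end{cases}} \tag{1.6}
$$

*The minimiser $\tilde s(s)$ is unique, and decreases smoothly from $s_1$ to $\kappa$ as $s$ runs over $(s_1,\infty)$. Moreover,*

$$
\Phi_-(s)=\begin{cases}
\dfrac{\kappa^2}{s}+\dfrac{3\kappa(2-\kappa)}2\ln s+\mathrm{const}+o(1)&\text{as }s\to0,\\[2mm]
(\omega_\kappa+o(1))(s-s_0)^2&\text{as }s\to s_0^-,
\end{cases} \tag{1.7}
$$

$$
\Phi_0(s)=\begin{cases}
(1+o(1))\dfrac{(s-\kappa)^2}{2\kappa(1-\kappa)}&\text{as }s\to\kappa,\\[2mm]
C_\kappa-(b_i+o(1))\sqrt{|s-s_i|}&\text{as }s\to s_i,\ i=0,1,
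\end{cases} \tag{1.8}
$$

$$
\Phi_+(s)+\tfrac2\beta\Phi_0(\tilde s)=\begin{cases}
\ln(s-s_1)-\ln(4e)+\frac2\beta C_\kappa+o(1)&\text{as }s\to s_1^+,\\[1mm]
\ln(s-\kappa)-\ln(4e)+o(1)&\text{as }s\to\infty.
\end{cases} \tag{1.9}
$$

*Here $b_i=\pi c_i\sqrt{2\rho_0(c_i)/3}$, and $\omega_\kappa>0$ is given in (3.6).*

These are Eqs. (1.10)–(1.13) of [11], where the fugacity is $e^\alpha$ and the inverse temperature is $-t$. The first line of (1.6) is printed there with an extra factor $e^{-NC_\kappa}$. By the convention in footnote 1 of [11], that line is a statement on the scale $N^2$, so the factor does not affect it. The two-cut formula for the minimiser in (1.3), which [11] quotes from [10], is neither used nor rederived here.

### 1.2 Plan

Section 2 shows how to pass from probabilities to the density. Sections 3, 4 and 5 treat the three phases. Each proves its line of (1.6) first, and then the limiting behaviours, which are not needed for (1.6). Section 6 contains closing remarks.

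Throughout, $\epsilon>0$ is small and fixed, $N$ is large, and $\epsilon\to0$ is taken last.

## 2 Formalism: probabilities *versus* the density

### 2.1 Classical inputs

The first input is the theorem of Hiai and Petz [12, Theorem 2.1]. Under (1.1), the empirical measure $\mu_N=N^{-1}\sum_i\delta_{x_i}$ satisfies a large deviation principle in the weak topology of probability measures on $[0,\infty)$. The speed is $hN$. The rate function $\mathcal E-\mathcal E[\rho_0]$ has compact sublevel sets and vanishes only at $\rho_0$.

We use with it some standard potential theory [16, Ch. I]. The quadratic form $D$ is nonnegative on signed measures with zero mass, finite energy and finite first moment. In particular $\mathcal E$ is convex. For a suitable constant, the function $\zeta(x)=V(x)-2\int\ln|x-y|\rho_0(y)dy-\mathrm{const}$ vanishes on $[x_-,x_+]$ and is nonnegative elsewhere. It is strictly convex on each side of this interval, so it is bounded away from zero outside any neighbourhood of it. Expanding the square gives

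$$
\mathcal E[\mu]-\mathcal E[\rho_0]=D[\mu-\rho_0]+\int\zeta\,d\mu. \tag{2.1}
$$

The second input is the Laguerre form of Selberg's integral [7, Ch. 4]. For $a>-1$, the integral of $\prod_{i<j}(x_j-x_i)^\beta\prod_ix_i^ae^{-hx_i}$ over $0<x_1<\dots<x_n$ is

$$
Z(n,a)=\frac{h^{-n(a+1)-\beta n(n-1)/2}}{n!}\prod_{k=0}^{n-1}\frac{\Gamma(a+1+k\beta/2)\,\Gamma(1+(k+1)\beta/2)}{\Gamma(1+\beta/2)}. \tag{2.2}
$$

### 2.2 Dilating the spectrum

Let $T=h\sum_ix_i$ and $A=N+h(2N-1)\sim\beta N^2$. In polar coordinates, (1.1) factorises into $T^{A-1}e^{-T}dT$ and a measure on $x/T$. This is the usual link with fixed trace ensembles. Thus $T$ is a Gamma variable, and $\mathbb P(|T/A-1|>\epsilon)\le e^{-cN^2}$ for some $c=c(\epsilon)>0$.

The variable $\hat S=ST/A$ is invariant under dilations, so it is independent of $T$. Since $S=A\hat S/T$, integrating over $T$ gives the exact formula

$$
\boxed{P_N(s)=\frac{A^Ae^{-A}}{s\,\Gamma(A)}\;\mathbb E\,e^{-A\phi(\hat S/s)},\qquad\phi(r)=r-1-\ln r.} \tag{2.3}
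$$

It shows that $s^{A+1}P_N(s)$ increases with $s$. We compare $P_N(s)$ with the values of $P_N$ on $[s,s+s/A]$ and on $[s-\epsilon,s]$. Using $\int_s^{s+s/A}(s/u)^{A+1}du\ge s/(2A)$, we obtain

$$
P_N(s)\le\frac{2A}{s}\,\mathbb P(s\le S\le s+s/A), \tag{2.4}
$$

$$
P_N(s)\ge\epsilon^{-1}(1-\epsilon/s)^{A+1}\,\mathbb P(s-\epsilon<S\le s). \tag{2.5}
$$

The prefactor in (2.3) is of order $N$, and $\phi(r)=O((r-1)^2)$ near $r=1$. Hence also

$$
P_N(s)\ge e^{-O(\sqrt N)}\,\mathbb P\big(|\hat S-s|\le2N^{-3/4}\big). \tag{2.6}
$$

### 2.3 Exchanging occupied and empty levels

A large deviation estimate cannot resolve the window in (2.6). The next inequality makes this unnecessary. Let $F$ be a function of a uniform $m$-subset of a finite set. Suppose that $F$ changes by at most $\delta$ when one element is exchanged for another. Then

$$
\boxed{\mathbb P(|F-s|\le\delta)\ge\frac1{m+1}\,\mathbb P(F\ge s)\,\mathbb P(F\le s).} \tag{2.7}
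$$

To prove it, take independent uniform $m$-subsets $I$ and $J$. Pass from $I_0=I$ to $I_m=J$ by exchanging, at each step, a uniform element of $I_k\setminus J$ for a uniform element of $J\setminus I_k$. Once $J$ is reached, stay there. The construction is invariant under relabelling, so every $I_k$ is uniform. If $F(I)\ge s\ge F(J)$, some $F(I_k)$ is within $\delta$ of $s$. A union bound over $k$ gives (2.7).

This is the path argument for the expansion of symmetric graphs [1,2].

## 3 Phase I ($s<s_0$): a convex minimisation

### 3.1 The density

The smallest value of $S$ for a given spectrum is $S_{\rm top}=\int_{1-p/N}^1d\eta/q_{\mu_N}(\eta)$, reached by occupying the $p$ largest eigenvalues. Therefore

$$
\binom Np^{-1}\mathbb P(S_{\rm top}\le s)\le\mathbb P(S\le s)\le\mathbb P(S_{\rm top}\le s). \tag{3.1}
$$

The inverse binomial coefficient is the factor $e^{-NC_\kappa+o(N)}$ of [11].

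By dominated convergence for quantile functions, $(k,\mu)\mapsto\int_{1-k}^1d\eta/q_\mu$ is continuous at $(\kappa,\mu)$ whenever $\mu(\{0\})=0$. This includes every $\mu$ of finite energy. For such $\mu$,

$$
L[\mu]=\max_{\theta\ge0}\Big\{\kappa\theta-\int(\theta-1/x)_+\,d\mu\Big\}. \tag{3.2}
$$

Indeed $\int_0^1(\theta-1/q_\mu)_+\ge\int_{1-\kappa}^1(\theta-1/q_\mu)$, with equality at $\theta=1/q_\mu(1-\kappa)$. This formula, familiar from [15], shows that $L$ is convex.

Put $J(s)=\min\{\mathcal E[\mu]:L[\mu]\le s\}-\mathcal E[\rho_0]$. It is finite for $s>0$, as a uniform law on a distant interval shows, and the minimum is attained by compactness. The function $J$ is convex, positive for $s<s_0$, and zero at $s_0=L[\rho_0]$. It is therefore continuous and strictly decreasing on $(0,s_0]$. There the constraint is saturated, so $J=\Phi_-$.

We apply the contraction principle to $(p/N,\mu_N)$. It requires continuity only at points of finite rate [5, Theorem 4.2.1 and the following remarks]. With (3.1) and the continuity of $J$, it gives

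$$
\mathbb P(S\le s)=e^{-hN\Phi_-(s)+o(N^2)}.
$$

Since $\Phi_-$ is strictly decreasing, $\mathbb P(s-\epsilon<S\le s)$ has the same asymptotics. The loss in (2.5) is $e^{-O(\epsilon)N^2}$. Hence (2.4) and (2.5) yield

$$
\boxed{P_N(s)=e^{-hN\Phi_-(s)+o(N^2)}\qquad\text{for }0<s<s_0.} \tag{3.3}
$$

### 3.2 The tail $s\to0$

Let $R=\kappa/s$. The condition $L[\mu]\le s$ holds exactly when $\mu=\kappa\mu'+(1-\kappa)\mu''$ for probability measures with $\int d\mu'/x\le1/R$. In that case

$$
\int x\,d\mu'\ge R+\int\frac{(x-R)^2}{x}\,d\mu',
$$

with equality if $\int d\mu'/x=1/R$. Let $\chi$ be the law of $w=(x-R)/\sqrt R$ under $\mu'$, so that $D[\mu']=D[\chi]-\frac12\ln R$. Expanding $\mathcal E$ gives, with the same case of equality,

$$
\begin{aligned}
\mathcal E[\mu]-\kappa R+\tfrac32\kappa(2-\kappa)\ln R\ \ge\ &\kappa^2D[\chi]+\kappa\int\frac{w^2\,d\chi}{1+w/\sqrt R}+(1-\kappa)^2D[\mu'']+(1-\kappa)\int V d\mu''\\
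&-\kappa\int\ln\frac xR\,d\mu'-2\kappa(1-\kappa)\iint\ln\frac{|x-y|}R\,d\mu'(x)\,d\mu''(y).
\end{aligned} \tag{3.4}
$$

Write $M(k,Q)$ for the minimum of $k^2D[\chi]+k\int Q\,d\chi$ over probability measures. We have $\ln(x/R)\le|w|/\sqrt R$ and $\ln(|x-y|/R)\le|w|/\sqrt R+y/R$. So the right side of (3.4) is at least

$$
M\Big(\kappa,\ \frac{w^2}{1+|w|/\sqrt R}-\frac{3|w|}{\sqrt R}\Big)+M\Big(1-\kappa,\ V(y)-\frac{2y}R\Big).
$$

For $R\ge4$ both potentials grow linearly at infinity, so both functionals have compact sublevel sets. The functionals increase with $R$. Their minima therefore converge to the minima of their limits, and the sum tends to $M(\kappa,w^2)+M(1-\kappa,V)$.

Conversely, take for $\chi$ and $\mu''$ the minimisers of the two limiting problems, which have compact support [16, Theorem I.1.3]. Translate $\chi$ by $O(R^{-1/2})$ so that $\int d\mu'/x=1/R$. Then (3.4) is an equality, and its right side has the same limit. This proves the first line of (1.7).

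### 3.3 The limit $s\to s_0$

Let $g(x)=-(1/c_0-1/x)_+$, a bounded Lipschitz function. For $0<r<3$, define

$$
g(3+r\cos\vartheta)=\sum_{k\ge0}g_k\cos k\vartheta,\qquad\Sigma(r)=\frac12\sum_{k\ge1}kg_k^2. \tag{3.5}
$$

The sum $\sum k^2g_k^2$ is bounded uniformly in $r$, so $\Sigma$ is continuous. Let $\sigma_r$ be the image under $x=3+r\cos\vartheta$ of the $L^2$ density $\pi^{-1}\sum_{k\ge1}kg_k\cos k\vartheta$ on $(0,\pi)$. It has zero mass and a bounded potential $U(x)=-\int\ln|x-y|\,d\sigma_r(y)$. The classical expansion

$$
-\ln|\cos\vartheta-\cos\vartheta'|=\ln2+\sum_{k\ge1}\frac2k\cos k\vartheta\cos k\vartheta'
$$

shows that $U=g-g_0$ on $[3-r,3+r]$, and that $D[\sigma_r]=\int g\,d\sigma_r=\Sigma(r)$.

*Lower bound.* Take $r>2\sqrt2$. The bounded function $g-g_0-U$ vanishes near $[x_-,x_+]$, so $|g-g_0-U|\le C_r\zeta$ for some constant $C_r$. Let $\mu$ be a minimiser in (1.3). Use (3.2) with $\theta=1/c_0$, the Cauchy–Schwarz inequality for $D$, and (2.1):

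$$
s_0-s\le-\int g\,d(\mu-\rho_0)\le\sqrt{\Sigma(r)\Phi_-(s)}+C_r\Phi_-(s).
$$

Since $\Phi_-(s)\to0$, we get $\liminf\Phi_-(s)/(s_0-s)^2\ge1/\Sigma(r)$. Now let $r\downarrow2\sqrt2$.

*Upper bound.* Take $r=2\sqrt2$. Approximate the angular density of $\sigma_r$ in $L^2(0,\pi)$ by a bounded function of mean zero that vanishes near $0$ and $\pi$. Call the resulting measure $\sigma$. Both $D[\sigma]$ and $\int g\,d\sigma$ can be made arbitrarily close to $\Sigma(r)$.

For small $\delta>0$, $\mu=\rho_0-\delta\sigma$ is a probability measure, and (2.1) gives it the excess energy $\delta^2D[\sigma]$. The maximiser in (3.2) tends to $1/c_0$ as $\delta\to0$, so $L[\mu]\le s_0-\delta\int g\,d\sigma+o(\delta)$. Thus $\limsup\Phi_-(s)/(s_0-s)^2\le D[\sigma]/(\int g\,d\sigma)^2$.

The two bounds prove the second line of (1.7), with

$$
\omega_\kappa=1/\Sigma(2\sqrt2). \tag{3.6}
$$

Up to normalisation, $\Sigma$ is the usual Chebyshev expression for the variance of a linear statistic [13]. It equals the double integral for $\omega_\kappa^{-1}$ in [11, §3.5], by the identity $\mathrm{p.v.}\int_{-1}^1T_k'(y)\sqrt{1-y^2}\,(x-y)^{-1}dy=\pi kT_k(x)$ for Chebyshev polynomials.

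## 4 Phase II ($s_0<s<s_1$): counting on a frozen spectrum

### 4.1 The smallest eigenvalues

The function $1/x$ is unbounded, so we must control the bottom of the spectrum. We remove the smallest eigenvalue and absorb its repulsion into the weight of the others, a device used by Edelman [6].

Let $\mathbb P_j$ be the ensemble normalised by $Z(n,a)$, with $n=N-j$ and $a=h+j\beta$. Thus $\mathbb P_0$ is (1.1). Under $\mathbb P_j$, the joint law of the smallest point $x$ and the remaining points $y$ is exactly

$$
K_j\,x^ae^{-hx}\prod_i(1-x/y_i)_+^\beta\;dx\;\mathbb P_{j+1}(dy), \tag{4.1}
$$

where, by (2.2),

$$
K_j=\frac{Z(n-1,a+\beta)}{Z(n,a)}=\frac{n\,h^{a+1}\,\Gamma(1+\beta/2)\,\Gamma(a+1+n\beta/2)}{\Gamma(a+1)\,\Gamma(a+1+\beta/2)\,\Gamma(1+n\beta/2)}.
$$

Uniformly for $j\le N^{1/4}$, Stirling's formula gives

$$
K_j=e^{o(N)}\,\frac{h^h\,\Gamma(2h)}{\Gamma(h)^3}=(4e)^he^{o(N)}\le11^h.
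$$

For $x\le1$, the density in (4.1) is at most $K_jx^h$. By iteration, for $j+k\le N^{1/4}$ and $\delta_i\le1$,

$$
\mathbb P_j(x_1\le\delta_1,\dots,x_k\le\delta_k)\le\prod_{i=1}^k(11\delta_i)^h. \tag{4.2}
$$

In particular $\mathbb P_1(\min_i y_i\ge1/12)\to1$. On that event, for fixed $v>0$ and $x\le1/(Nv)$, the factor $e^{-hx}\prod_i(1-x/y_i)^\beta$ is bounded below by a positive constant. The same factor in (4.1) never exceeds $1$. Integrating (4.1) with $j=0$, we find that $\xi=1/(Nx_1)$ satisfies

$$
\boxed{\mathbb P(\xi\ge v)=\Big(\frac{4e}{Nv}\Big)^he^{o(N)}\qquad\text{for fixed }v>0.} \tag{4.3}
$$

This is the origin of the constant $-1-2\ln2=-\ln(4e)$ in (1.5).

### 4.2 Freezing the other eigenvalues

Introduce the deterministic levels $\gamma_i=1/q_{\rho_0}(i/N)<6$, and put

$$
S^\circ=\frac1N\sum_in_i\gamma_i,\qquad W=\frac{\gamma_1}N+\frac1N\sum_{i\ge2}\Big|\frac1{x_i}-\gamma_i\Big|.
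$$

The variable $S^\circ$ is independent of the spectrum. We claim that

$$
\boxed{|S-n_1\xi-S^\circ|\le W,\qquad\mathbb P(W>\epsilon)\le N^{-5h/4}.} \tag{4.4}
$$

The first inequality is immediate. For the second, let $k=\lfloor N^{1/4}\rfloor$. By (4.2), we have $x_2\ge N^{-2/3}$ and $x_k\ge1/12$ outside an event of probability at most $121^hN^{-4h/3}+(11/12)^{hk}$. The indices $i<k$ then contribute $O(N^{-1/12})$ to $W$. The others contribute at most

$$
\int_0^1\Big|\min\Big(\frac1{q_{\mu_N}},12\Big)-\frac1{q_{\rho_0}}\Big|\,d\eta+o(1).
$$

The integral is a weakly continuous function of $\mu_N$ that vanishes at $\rho_0$. By the large deviation principle, it exceeds $\epsilon/2$ with probability at most $e^{-cN^2}$. The three exceptional probabilities add up to less than $N^{-5h/4}$.

### 4.3 Counting the occupations

We first check that (1.4) is well defined. For each real $t$, the condition $\int\nu\rho_0=\kappa$ determines a unique $\alpha(t)$, which is smooth in $t$. Let $u(t)=\int\nu\rho_0/x$, so that $u(0)=\kappa$. Differentiating the condition gives $\int(\alpha'+1/x)\,\nu(1-\nu)\rho_0=0$. Hence

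$$
u'(t)=\min_{a\in\mathbb R}\int(1/x-a)^2\,\nu(1-\nu)\,\rho_0>0. \tag{4.5}
$$

As $t\to-\infty$ or $+\infty$, the profile $\nu$ becomes a step at $1/x=-\alpha/t$. The mass condition forces $-\alpha/t\to1/c_0$ or $1/c_1$, respectively. So $u$ maps $\mathbb R$ diffeomorphically onto $(s_0,s_1)$, and $\Phi_0$ is continuous on $[s_0,s_1]$. With $\psi=\int\ln(1+e^{\alpha+t/x})\rho_0$, we have

$$
\Phi_0(u)=C_\kappa+\alpha\kappa+tu-\psi,\qquad\Phi_0'(u)=t,\qquad\Phi_0(\kappa)=0. \tag{4.6}
$$

For fixed $u=u(t)$, we now show that

$$
\mathbb P\big(t(S^\circ-u)\ge0\big)\le e^{-N\Phi_0(u)+o(N)}, \tag{4.7}
$$

$$
\mathbb P\big(n_1=1,\ |S^\circ-u|\le\epsilon\big)\ge e^{-N\Phi_0(u)+o(N)}. \tag{4.8}
$$

Estimates of this kind are classical for sampling without replacement [14], and the proof is Cramér's change of measure. Put $H=C_\kappa-\Phi_0(u)$. Make the $n_i$ independent, with means $\nu(1/\gamma_i)$. A configuration then has weight

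$$
\exp\Big\{\alpha\sum_in_i+tNS^\circ-N\psi+o(N)\Big\}.
$$

If $\sum n_i=p$ and $t(S^\circ-u)\ge0$, this weight is at least $e^{-NH+o(N)}$. There are therefore at most $e^{NH+o(N)}$ such configurations.

Conversely, by Chebyshev's inequality there is a sequence $\epsilon_N\to0$ such that at least half of the weight lies on configurations with $|\sum n_i-p|\le\epsilon_NN$ and $|S^\circ-u|\le\epsilon_N$. Each of them has weight $e^{-NH+o(N)}$, so there are at least $e^{NH+o(N)}$ of them. In each, flip $o(N)$ occupation numbers to obtain $\sum n_i=p$ and $n_1=1$. This changes $S^\circ$ by $o(1)$, and the map is at most $e^{o(N)}$-to-one.

Dividing both counts by $\binom Np=e^{NC_\kappa+o(N)}$ gives (4.7) and (4.8).

### 4.4 The density

*Upper bound.* By (2.4) and (4.4),

$$
P_N(s)\le\frac{2A}s\Big[\mathbb P(|S^\circ-s|\le3\epsilon)+\mathbb P(\xi>\epsilon)+\mathbb P(W>\epsilon)\Big].
$$

The last two terms decay faster than any exponential in $N$. For the first, use (4.7) at $u=s-3\epsilon$ if $s>\kappa$, or at $u=s+3\epsilon$ if $s<\kappa$. If $s=\kappa$, bound it by $1$. This gives $P_N(s)\le e^{-N\Phi_0(s)+o(N)}$.

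*Lower bound.* We give it in a form that also covers Phase III. Write $s=u+v$ with $u\in(s_0,s_1)$ and $v\ge0$. Consider the event

$$
B=\big\{|\xi-v|\le\epsilon,\ \ W\le\epsilon,\ \ |T/A-1|\le\epsilon,\ \ x_2\ge N^{-1/4}\big\},
$$

which depends only on the spectrum.

Fix a spectrum in $B$ and condition on $n_1=1$. The other occupied levels form a uniform $(p-1)$-subset of $\{2,\dots,N\}$. One exchange alters $\hat S$ by at most $2N^{-3/4}$. Also, (4.4) gives $|\hat S-v-S^\circ|\le C\epsilon$ with $C=s+10$. Since $\mathbb P(n_1=1)=p/N$, inequality (2.7) yields

$$
\mathbb P\big(|\hat S-s|\le2N^{-3/4}\big)\ge\frac{\mathbb P(B)}N\,\mathbb P(S^\circ\ge u+C\epsilon\mid n_1=1)\,\mathbb P(S^\circ\le u-C\epsilon\mid n_1=1).
$$

Bound the last two factors by (4.8), at $u_+=\max(\kappa,u+2C\epsilon)$ and $u_-=\min(\kappa,u-2C\epsilon)$. With (2.6),

$$
P_N(s)\ge\mathbb P(B)\,e^{-N[\Phi_0(u_+)+\Phi_0(u_-)]+o(N)}. \tag{4.9}
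$$

As $\epsilon\to0$, one of $u_\pm$ tends to $u$ and the other to $\kappa$. The bracket therefore tends to $\Phi_0(u)$.

In Phase II we take $u=s$ and $v=0$. Then $\mathbb P(B)\to1$ by (4.2)–(4.4) and the concentration of $T$. Hence

$$
\boxed{P_N(s)=e^{-N\Phi_0(s)+o(N)}\qquad\text{for }s_0<s<s_1.} \tag{4.10}
$$

### 4.5 Limiting behaviours: high and low temperature

At $t=0$, (4.5) gives $u'(0)=\kappa(1-\kappa)$, because $1/x$ has variance $1$ under $\rho_0$. With (4.6), this proves the first line of (1.8).

For $|t|\to\infty$, substitute $z=\alpha+t/x$ in (4.5), so that $\nu(1-\nu)=1/(2+2\cosh z)$. The density of $1/x$ under $\rho_0$ is bounded and continuous, with value $c_i^2\rho_0(c_i)$ at $1/c_i$. Dominated convergence gives the leading Sommerfeld term

$$
|t|^3u'(t)\to c_i^2\rho_0(c_i)\int_{\mathbb R}\frac{z^2\,dz}{2+2\cosh z}=\frac{\pi^2}3c_i^2\rho_0(c_i)=\frac{b_i^2}2.
$$

Therefore

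$$
|u(t)-s_i|\sim\frac{b_i^2}{4t^2}. \tag{4.11}
$$

Equivalently, $|\Phi_0'(u)|\sim b_i/(2\sqrt{|u-s_i|})$. Integration gives the second line of (1.8).

## 5 Phase III ($s>s_1$): one isolated eigenvalue

### 5.1 The share of the bulk

By (4.6), the derivative of $\frac\beta2\ln(s-u)+\Phi_0(u)$ at $u=u(t)$ is $t-\beta/(2(s-u))$. It is negative for $t\le0$. For $t>0$ it has the sign of $s-G(t)$, where

$$
G(t)=u(t)+\frac\beta{2t}.
$$

Choosing $a=-\alpha/t$ in (4.5) gives

$$
t^2u'(t)\le\max_z\frac{z^2}{2+2\cosh z}<\frac12\le\frac\beta2,
$$

because $1+\cosh z\ge2+z^2/2+z^4/24>z^2$. So $G'<0$, and $G$ maps $(0,\infty)$ diffeomorphically onto $(s_1,\infty)$. The minimiser is thus unique and equals $\tilde s=u(G^{-1}(s))$. It decreases smoothly from $s_1$ to $\kappa$.

### 5.2 The density

*Upper bound.* By (2.4) and (4.4),

$$
P_N(s)\le\frac{2A}s\Big[\mathbb P(\xi+S^\circ\ge s-\epsilon)+N^{-5h/4}\Big].
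$$

Take $3\epsilon<s-s_1$, and let $u_j=\kappa+j\epsilon$ run over the grid points in $[\kappa,s_1)$. We always have $S^\circ\le s_1+o(1)$. So either $S^\circ<\kappa$, or $u_j\le S^\circ\le u_j+2\epsilon$ for some $j$. Since $\xi$ and $S^\circ$ are independent, (4.3) and (4.7) give

$$
\mathbb P(\xi+S^\circ\ge s-\epsilon)\le e^{o(N)}\sum_je^{-N\Phi_0(u_j)}\Big(\frac{4e}{N(s-u_j-3\epsilon)}\Big)^h.
$$

The case $S^\circ<\kappa$ is covered by the term $j=0$, as $\Phi_0(\kappa)=0$. The number of terms does not depend on $N$, and $N^{-5h/4}$ is negligible compared with each. Keeping the largest term and letting $\epsilon\to0$ gives the upper bound in (5.1) below.

*Lower bound.* Use (4.9) with $u=\tilde s$ and $v=s-\tilde s>0$. By (4.3),

$$
\mathbb P(v\le\xi\le v+\epsilon)=\Big(\frac{4e}{Nv}\Big)^he^{o(N)}.
$$

The other three conditions in $B$ remove at most $N^{-5h/4}e^{O(N)}$ from this probability. For $W$ and $T$ this was shown above. For $x_2$, (4.2) gives

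$$
\mathbb P(\xi\ge v,\ x_2<N^{-1/4})\le(121/v)^hN^{-5h/4}.
$$

Thus $\mathbb P(B)\ge(4e/(Nv))^he^{o(N)}$, and the two bounds agree:

$$
\boxed{P_N(s)=\Big(\frac{4e}{N(s-\tilde s)}\Big)^{\beta N/2}e^{-N\Phi_0(\tilde s)+o(N)}\qquad\text{for }s>s_1.} \tag{5.1}
$$

This is the third line of (1.6).

### 5.3 The edge $s_1$ and the tail $s\to\infty$

Let $t=G^{-1}(s)$, so that $s-\tilde s=\beta/(2t)$. As $s\to s_1^+$ we have $t\to\infty$, and (4.11) gives $s_1-\tilde s=O(t^{-2})$. Hence $s-\tilde s\sim s-s_1$ and $\Phi_0(\tilde s)\to C_\kappa$.

As $s\to\infty$ we have $t\to0$, so $\tilde s\to\kappa$ and $\Phi_0(\tilde s)\to0$. This proves (1.9) and completes the proof of the theorem. $\square$

## 6 Conclusion

### 6.1 Why the proof is short

Phase I needs only the convexity of a constrained minimum, and both of its limiting behaviours follow without finding the minimiser. Phases II and III both come from (4.4). It reduces $S$ to a subset sum of fixed levels and the contribution of one eigenvalue, whose tail is read off from a ratio of Gamma functions. Dilations and exchanges then turn coarse probability estimates into values of the density, with no local limit theorem or Laplace inversion.

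### 6.2 Open questions

Our estimates are not uniform as $s$ approaches $s_0$ or $s_1$, or as $\kappa$ approaches $0$ or $1$. They therefore do not describe the crossovers discussed in [11], and they do not give the term of order $N$ in Phase I. The assumption $\beta\ge1$ entered only in Section 5.1. It would be interesting to determine for which $\beta<1$ and $\kappa$ the share $\tilde s(s)$ jumps, which would mean a further transition inside Phase III.
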